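# The Exact Penalty Threshold of Nonconvex ADMM at a Saddle Point with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Zhao proposed neADMM, an Alternating Direction Method of Multipliers for nonlinear equality constraints, and argued that a saddle point of the unaugmented Lagrangian makes it converge to a global minimizer. A saddle point alone does not suffice, and we ask for which penalties and update orders the conclusion can be recovered. We consider constraints that couple pairs of blocks along a connected graph, with subproblems solved exactly. We assume that the Lagrangian grows quadratically, and the constraint maps at most linearly, away from the saddle point. No convexity or smoothness is assumed. For every graph and every update order we determine the exact worst-case threshold $\rho^*$, which is given by a small semidefinite program. Below $\rho^*$, the primal iterates converge to the global minimizer from every starting point. Above $\rho^*$, some smooth instance has an orbit of period two. For two blocks, $\rho^*$ is the arithmetic mean of the normalized growth constants if the block with the larger constant is updated last, and their geometric mean if it is updated first.

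## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) minimizes an augmented Lagrangian one block at a time and then updates the multiplier. For convex problems with two blocks, a saddle point of the unaugmented Lagrangian gives convergence of the residual and the objective for every penalty $\rho>0$ [3]. This can fail with more blocks [4]. Guarantees remain for convex consensus problems on a graph [20], and for strongly convex problems with a small penalty [9].

Most nonconvex analyses take a large penalty and prove convergence to stationary points [10, 13, 17, 19], as does work on nonlinear constraints such as [2]. They need a smooth block or, in the recent work of Lin, Yang, Chen and Ma [14], prox-regularity and subtransversality. Barber and Sidky [1] dispense with smoothness and prove that the averaged iterates of a linearized two-block ADMM approach a prescribed solution. They assume restricted strong convexity, a condition on subgradients which, with positive moduli and no error term, excludes all other KKT points.

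Wang and Zhao [18] considered the chain

$$\text{minimize }\sum_{i=1}^{n+1}F_i(x_i)\quad\text{subject to } f_{2i-1}(x_i)=f_{2i}(x_{i+1}),\quad i=1,\dots,n,$$

with $F_i$ and $f_{2i-1}$ convex and $f_{2i}$ concave. Their neADMM updates the two end blocks first. They assert that a saddle point gives convergence to the global optimum, and they recommend increasing the penalty. Their argument passes from stationarity to minimality of the unaugmented Lagrangian, which need not be convex, and Example 1 below refutes the assertion.

The hypothesis is still attractive. It involves only function values, and it allows discrete variables and many local minima. We therefore ask: **for which penalties does a saddle point force neADMM to find the global minimizer, and does the answer depend on the update order?**

We answer this for the more general problem

$$\text{minimize }\sum_{i=1}^N F_i(x_i)\quad\text{subject to } f_{ie}(x_i)=f_{je}(x_j),\quad e=(i,j)\in E,\tag{1}$$

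where $E$ is the edge set of a connected graph. We assume exact block minimization, quadratic growth of the Lagrangian, and at most linear growth of the constraint maps (Assumption 1). The contributions are as follows.

- **An exact threshold.** We give a formula for $\rho^*$. If $\rho<\rho^*$, the primal iterates always converge to the global minimizer (Theorem 1). If $\rho>\rho^*$, some smooth instance with the convexity properties required in [18] has a two-cycle (Theorem 2). We make no claim at $\rho=\rho^*$.
- **Convergence rates.** Below the threshold the errors are square summable. Convergence is linear if the data are smooth near the solution and the constraint gradients there are independent (Theorem 3).
- **The effect of the order.** We evaluate $\rho^*$ for two blocks, and for stars and chains with equal constants. The order can change $\rho^*$ by an unbounded factor. On chains with equal constants and at least four blocks, the order of [18] has the smallest threshold.
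- **Applications.** For decentralized averaging under orthogonality constraints with a full-rank data sum, we find the threshold of each individual instance. We also treat a linear-loss model of 1-bit compressive sensing.

To our knowledge, neither this threshold nor its dependence on the order has been determined before.

Several tools are borrowed. We use the Douglas–Rachford form of ADMM [6, 17] on each edge. The simplest case of our estimate, which gives the geometric mean for two blocks, is essentially the Fejér estimate for semimonotone operators of Evens, Pas, Latafat and Patrinos [7]. Comparing an iterate with its neighbors in time is the idea of O'Shea–Zames–Falb multipliers [15, 21], used for optimization methods in [12]. Counterexamples are built from cycles or from the absence of multipliers in [8, 11, 16]. The main new step is Lemma 2, where a self-similar choice of weights shows that period two is the only obstruction on any graph.

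Section 2 presents the algorithm and its analysis. Section 3 gives applications, Section 4 gives examples that can be checked by hand, and Section 5 concludes.

## 2 Nonlinear Equality-constrained ADMM at a Saddle Point

### 2.1 Algorithm

Let $N\ge2$. The functions $F_i:\mathbb R^{m_i}\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, and the maps $f_{ie}$ are continuous. Number the blocks in their update order and write each edge as $e=(i,j)$ with $i<j$. We call $i$ the *early* end and $j$ the *late* end. This loses no generality, since exchanging the sides of a constraint only changes the sign of its multiplier.

Put $r_e(x)=f_{ie}(x_i)-f_{je}(x_j)$ and

$$L_\rho(x,y)=\sum_iF_i(x_i)+\langle y,r(x)\rangle+\frac\rho2\|r(x)\|^2 .$$

From any $(x^0,y^0)$, neADMM computes, for $k\ge1$,

$$x_i^k\in\arg\min_{x_i}L_\rho(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_N^{k-1},y^{k-1}),\qquad y^k=y^{k-1}+\rho\,r(x^k).$$

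The minimizers are global, and ties are broken arbitrarily.

**Assumption 1 (Saddle point with quadratic growth).** There are a feasible point $x^*$ with finite objective value $p^*$, a multiplier $y^*$, and constants $\mu_i,c_{ie}>0$ such that

$$L_0(x,y^*)\ge p^*+\sum_i\frac{\mu_i}2\|x_i-x_i^*\|^2\quad\text{for all }x,$$

$$\|f_{ie}(x_i)-f_{ie}(x_i^*)\|\le c_{ie}\|x_i-x_i^*\|\quad\text{for all }e\ni i\text{ and }x_i\in\operatorname{dom}F_i .$$

Then $x^*$ is the unique global minimizer. By separability,

$$L_0(x,y^*)-p^*=\sum_i\ell_i(x_i),\qquad \ell_i(x_i^*)=0,\qquad \ell_i(x_i)\ge\frac{\mu_i}2\|x_i-x_i^*\|^2 .$$

For $e=(i,j)$ define

$$u_e^k=f_{ie}(x_i^k)-f_{ie}(x_i^*),\qquad v_e^k=f_{je}(x_j^k)-f_{je}(x_j^*),\qquad\lambda^k=(y^k-y^*)/\rho,$$

$$t^k=v^k+\lambda^k,\qquad s^{k+1}=v^k-\lambda^k .$$

Let $U_i(x_i)=(f_{ie}(x_i)-f_{ie}(x_i^*))_{e\ni i}$ and $U_i^k=U_i(x_i^k)$. Let $S_i^k$ have component $s_e^k$ on the edges where $i$ is early, and $t_e^k$ on those where $i$ is late.

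**Lemma 1 (Well defined).** *Under Assumption 1 every subproblem has a solution. The update $x_i^k$ is a maximizer of*

$$2\langle U_i(x_i),S_i^k\rangle-\|U_i(x_i)\|^2-\frac2\rho\ell_i(x_i).\tag{2}$$

*The maximum values $h_i^k$ satisfy, for all $k,l\ge1$,*

$$h_i^k\ge0,\qquad 2\langle U_i^k,S_i^k-S_i^l\rangle\ge h_i^k-h_i^l.\tag{3}$$

**Proof:** Up to constants, an edge contributes $\frac\rho2\|u_e-v_e^{k-1}+\lambda_e^{k-1}\|^2$ to the subproblem of its early end. It contributes $\frac\rho2\|v_e-u_e^k-\lambda_e^{k-1}\|^2$ to that of its late end. The remaining term is $\ell_i$. Since $u^k+\lambda^{k-1}=t^k$, this gives (2). A solution exists because $\ell_i$ is lower semicontinuous and coercive. Testing $x_i^*$ at time $k$, and $x_i^k$ at time $l$, gives (3). □

### 2.2 Convergence Analysis

**Definition 1 (Threshold).** For $\kappa,a\in\mathbb R_+^N$ let

$$W_\kappa(a)=2\sum_{e=(i,j)}\Big(\kappa_ic_{ie}^2a_i^2+\kappa_jc_{je}^2a_j^2+|1+3\kappa_i-\kappa_j|\,c_{ie}c_{je}a_ia_j\Big),$$

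and define

$$\frac1{\rho^*}=\min_{\kappa\ge0}\ \max_{a\ge0,\ a\ne0}\ \frac{W_\kappa(a)}{\sum_i\mu_ia_i^2}.\tag{4}$$

The inner maximum is positive, continuous and coercive in $\kappa$. Hence the minimum is attained and $0<\rho^*<\infty$. The inner maximum is also the largest eigenvalue of a symmetric nonnegative matrix. Replacing each absolute value by a variable that bounds it therefore turns (4) into a semidefinite program with one $N\times N$ matrix inequality.

Write $G_k=\sum_i\ell_i(x_i^k)$ and $R_k^2=\|v^k\|^2+\|\lambda^k\|^2$.

**Theorem 1 (Convergence properties).** *Let Assumption 1 hold and let $0<\rho<\rho^*$. Every run of neADMM satisfies*

$$\sum_{k\ge1}G_k+\sup_{k\ge0}R_k^2\le CR_0^2,\tag{5}$$

*where $C$ depends only on $\rho$, the ordered graph and the constants $\mu_i,c_{ie}$. In particular, $x^k\to x^*$, $r(x^k)\to0$, $\sum_iF_i(x_i^k)\to p^*$, and the multipliers are bounded.*

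The proof adds the inequalities (3) for $l=k+1$ and $l=k-1$, with weights $\alpha_i$ and $\beta_i$ whose sum is $\kappa_i$. One choice of weights has to serve all edges at block $i$. To make this choice, define $b:[0,\infty)\to\mathbb R$ by

$$b=0\text{ on }[0,1],\qquad b(1+3\kappa)=2\kappa-3b(\kappa).\tag{6}$$

The recursion determines $b$ successively on $[1,4],[4,13],[13,40],\dots$, and it is consistent at $1$. It turns a slope $\sigma$ into the slope $\frac23-\sigma$. Thus $b$ is continuous and piecewise linear, with slopes alternately $0$ and $\frac23$. Set

$$\beta_i=b(\kappa_i),\qquad\alpha_i=\kappa_i-\beta_i .$$

Both weights are nondecreasing in $\kappa_i$, and $0\le\beta_i\le2\alpha_i$.

For an edge $(i,j)$ and vector sequences $p,q$, define

$$\begin{aligned}H^k={}&2\langle p^k,q^k\rangle+2\alpha_j\langle p^k,p^k-q^k\rangle+2\beta_j\langle p^k,q^{k-1}-p^{k-1}\rangle\\&+2\alpha_i\langle q^k,p^k+q^k-2p^{k+1}\rangle+2\beta_i\langle q^k,2p^k-p^{k-1}-q^{k-1}\rangle .\end{aligned}$$

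**Lemma 2 (Edge inequality).** *For all $\kappa_i,\kappa_j\ge0$ and finitely supported sequences $p,q$, with norms taken in $\ell^2(\mathbb Z)$,*

$$\sum_kH^k\le2\kappa_j\|p\|^2+2\kappa_i\|q\|^2+2|1+3\kappa_i-\kappa_j|\,\|p\|\,\|q\| .$$

**Proof:** Let $(Tp)^k=p^{k+1}$, $B=I+T$ and $\gamma=1+3\kappa_i-\kappa_j$. Using $\|Bp\|^2=2\|p\|^2+2\langle p,Tp\rangle$, we get

$$\sum_kH^k=2\kappa_j\|p\|^2+2\kappa_i\|q\|^2-\beta_j\|Bp\|^2-\beta_i\|Bq\|^2+2\langle q,\Gamma p\rangle,\tag{7}$$

where

$$\Gamma=(1-\alpha_j+\alpha_i+2\beta_i)I-(2\alpha_i-\beta_j)T-\beta_iT^{-1}.$$

Suppose first that $\kappa_i\ge\kappa_j$. The three numbers $1-\alpha_j+\alpha_i+2\beta_i$, $\ 2\alpha_i-\beta_j$ and $\beta_i$ are then nonnegative, and their sum is $\gamma$. So $\|\Gamma\|\le\gamma$, and (7) gives the claim.

Suppose now that $\kappa_i<\kappa_j$, so that $\beta_i\le\beta_j$. Comparing coefficients gives

$$\Gamma=\gamma I-(2\kappa_i-3\beta_i-\beta_j)B-\beta_iB^*B .$$

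By (6) and the bounds on the slopes of $b$,

$$2\kappa_i-3\beta_i-\beta_j=b(1+3\kappa_i)-b(\kappa_j)=\theta\gamma\quad\text{for some }\theta\in[0,\tfrac23].$$

The last three terms of (7) therefore equal

$$2\gamma\big\langle q,((1-\theta)I-\theta T)p\big\rangle-(\beta_j-\beta_i)\|Bp\|^2-\beta_i\|B(p+q)\|^2 ,$$

which is at most $2|\gamma|\,\|p\|\,\|q\|$. □

**Proof of Theorem 1:** Fix a minimizer $\kappa$ in (4). The letter $C$ denotes constants with the dependence stated in the theorem.

*Step 1: one sweep.* Since $h_i^k\ge0$ and $\ell_i\ge0$, formula (2) gives

$$\|U_i^k\|\le2\|S_i^k\|,\qquad h_i^k+\tfrac2\rho\ell_i(x_i^k)\le\|S_i^k\|^2 .$$

The vector $S_i^k$ is formed from $v^{k-1}$, $\lambda^{k-1}$ and the vectors $U_l^k$ with $l<i$. Induction on $i$ gives $\|S_i^k\|\le CR_{k-1}$, and hence $R_k\le CR_{k-1}$. For $1\le k\le3$, the quantities $\|U_i^k\|^2$, $\|S_i^k\|^2$, $R_k^2$, $h_i^k$ and $G_k$ are therefore at most $CR_0^2$. Assumption 1 also gives $\|U_i^k\|^2\le CG_k$ for all $k\ge1$.

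*Step 2: a finite-horizon estimate.* For $k\ge2$ let

$$D_i^k=2\big\langle U_i^k,\ S_i^k+\alpha_i(S_i^k-S_i^{k+1})+\beta_i(S_i^k-S_i^{k-1})\big\rangle-\|U_i^k\|^2 .$$

By Lemma 1,

$$D_i^k\ge\tfrac2\rho\ell_i(x_i^k)+\alpha_i(h_i^k-h_i^{k+1})+\beta_i(h_i^k-h_i^{k-1}).\tag{8}$$

Split $D_i^k=\sum_{e\ni i}D_{ie}^k$ into its edge components. On an edge $e=(i,j)$ put $p^k=v_e^k$ and $q^k=u_e^{k+1}$. Then

$$t_e^{k+1}=t_e^k-p^k+q^k,\qquad s_e^{k+1}=2p^k-t_e^k,\tag{9}$$

and so $s_e^{k+1}-s_e^{k+2}=p^k+q^k-2p^{k+1}$. Substitution yields

$$D_{je}^k+D_{ie}^{k+1}=\|t_e^k\|^2-\|t_e^{k+1}\|^2+H^k .\tag{10}$$

Fix $K\ge2$ and set

$$g^2=G_{K-1}+G_K+G_{K+1},\qquad Z=R_0^2+g^2+g\|t^{K+1}\| .$$

By (9), $\|S_i^{K+1}\|\le C(g+\|t^{K+1}\|)$. Hence $h_i^{K+1}\le2\|U_i^{K+1}\|\|S_i^{K+1}\|\le CZ$. Summing (8) and using Step 1 gives

$$\sum_{k=2}^K\sum_iD_i^k\ge\frac2\rho\sum_{k=1}^{K+1}G_k-CZ .\tag{11}$$

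By (10), the contribution of $e=(i,j)$ to the left side is

$$\|t_e^2\|^2-\|t_e^{K+1}\|^2+\sum_{k=2}^KH^k+D_{ie}^2-D_{ie}^{K+1}.$$

The terms $\|t_e^2\|^2$, $|D_{ie}^2|$ and $|D_{ie}^{K+1}|$ are at most $CZ$, by Step 1 and (9).

Now replace $p^k$ and $q^k$ by zero outside $2\le k\le K$. This makes $H^k$ vanish outside that range. Within the range it changes only $H^2$ and $H^K$, by at most $CZ$. With

$$a_i^2=\frac2{\mu_i}\sum_{k=1}^{K+1}\ell_i(x_i^k),$$

the truncated sequences satisfy $\|p\|\le c_{je}a_j$ and $\|q\|\le c_{ie}a_i$. Lemma 2 and (4) give

$$\sum_{k=2}^K\sum_iD_i^k\le W_\kappa(a)-\|t^{K+1}\|^2+CZ\le\frac2{\rho^*}\sum_{k=1}^{K+1}G_k-\|t^{K+1}\|^2+CZ .$$

Combine this with (11), use $\rho<\rho^*$, and absorb $g\|t^{K+1}\|$ by Young's inequality. We obtain

$$\sum_{k=1}^{K+1}G_k+\|t^{K+1}\|^2\le C\big(R_0^2+G_{K-1}+G_K+G_{K+1}\big).\tag{12}$$

*Step 3: removing the terminal terms.* If $(G_k)$ is bounded, (12) shows that it is summable. Then $G_k\to0$, and letting $K\to\infty$ gives $\sum_kG_k\le CR_0^2$.

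For an arbitrary run, fix $K_0$ and redefine $F_i$ to be $+\infty$ outside $\{x_i^*,x_i^1,\dots,x_i^{K_0}\}$. The new problem satisfies Assumption 1 with the same constants, and the first $K_0$ sweeps remain valid for it. Continue them to an infinite run of the new problem. Its gaps are bounded because the domains are finite. Hence $\sum_{k\le K_0}G_k\le CR_0^2$, with $C$ independent of $K_0$.

This bounds the sum in (5). Inequality (12) then bounds $t^k$, and hence $R_k$. Finally, $\sum_iF_i(x_i^k)-p^*=G_k-\langle y^*,u^k-v^k\rangle\to0$. □

### 2.3 Penalties above the Threshold

**Theorem 2 (Sharpness).** *Fix an ordered connected graph, constants $\mu_i,c_{ie}>0$ and a penalty $\rho>\rho^*$. Some instance of (1) with $x_i\in\mathbb R^2$ satisfies Assumption 1 with these constants and has a run of minimal period two, along which every subproblem has a unique solution. The instance can be chosen with $C^\infty$ data, strongly convex $F_i$, and one componentwise convex and one componentwise concave side in each constraint.*

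We first dualize (4). A *configuration* is a pair $(a,z)\in\mathbb R_+^N\times\mathbb R^E$ with $|z_e|\le c_{ie}c_{je}a_ia_j$ on each edge. Define

$$\psi_0=2\sum_ez_e-\frac1\rho\sum_i\mu_ia_i^2,\qquad\psi_i=\sum_{e:\ i\text{ late}}(c_{ie}^2a_i^2-z_e)+\sum_{e:\ i\text{ early}}(c_{ie}^2a_i^2+3z_e).$$

**Lemma 3 (Dual description).**

1. *If a configuration with $a\ne0$ has $\psi_0,\dots,\psi_N\ge0$, then $\rho\ge\rho^*$.*
2. *If $\rho>\rho^*$, some configuration has $\psi_0,\dots,\psi_N>0$.*

**Proof:** For fixed $a$ and $\kappa$,

$$\max_z\Big(\psi_0+2\sum_i\kappa_i\psi_i\Big)=W_\kappa(a)-\frac1\rho\sum_i\mu_ia_i^2 .\tag{13}$$

This proves part 1.

In the variables $(a_i^2,z_e)$ the configurations form a convex cone, because the geometric mean is concave. The map $\psi$ is linear in these variables. Suppose that its image misses the open positive orthant. Separation gives a nonzero vector $\theta\ge0$ with $\sum_{i=0}^N\theta_i\psi_i\le0$ on all configurations. Taking $a=\mathbf 1$ and $z=0$ shows that $\theta_0>0$. With $\kappa_i=\theta_i/(2\theta_0)$, identity (13) now gives $\rho\le\rho^*$. This proves part 2. □

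**Proof of Theorem 2:** Take the configuration in Lemma 3(2). All $a_i$ are positive, since $\psi_i>0$. For $e=(i,j)$ choose $P_e,Q_e\in\mathbb R^2$ with norms $c_{je}a_j$ and $c_{ie}a_i$ and inner product $z_e$. Multiply all these vectors by a common factor slightly less than one. Then $\|P_e\|<c_{je}a_j$ and $\|Q_e\|<c_{ie}a_i$, and the following numbers are positive:

$$\tilde\psi_0=2\sum_e\langle P_e,Q_e\rangle-\frac1\rho\sum_i\mu_ia_i^2,$$

$$\tilde\psi_i=\sum_{e:\ i\text{ late}}\langle P_e,P_e-Q_e\rangle+\sum_{e:\ i\text{ early}}\langle Q_e,3P_e+Q_e\rangle .$$

*Step 1: the orbit.* Fix $0<\delta<\min c_{ie}$. For $e=(i,j)$ define linear maps into $\mathbb R^3$ by

$$f_{ie}(\xi,\eta)=(-\xi Q_e/a_i,\ \delta\eta),\qquad f_{je}(\xi,\eta)=(\xi P_e/a_j,\ \delta\eta).$$

Their norms are less than $c_{ie}$ and $c_{je}$. Take $x^*=0$ and $y^*=0$. For parameters $\varepsilon>0$ and $\tau_e\in\mathbb R$, and with $\pm$ denoting the sign $(-1)^k$, prescribe

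$$x_i^k=x_i^\pm=(\pm a_i,\varepsilon),\qquad t_e^k=\Big(\pm\frac{P_e-Q_e}2,\ \frac{\tau_e}{2\delta\varepsilon}\Big),\qquad\lambda^k=t^k-v^k .$$

These sequences satisfy the first relation in (9), which is equivalent to the multiplier update. The second relation gives

$$s_e^k=\Big(\mp\frac{3P_e+Q_e}2,\ 2\delta\varepsilon-\frac{\tau_e}{2\delta\varepsilon}\Big).$$

Write $S_i^\pm$ for the two values of $S_i^k$, and define the concave quadratics

$$\pi_i^\pm(x)=\rho\langle U_i(x),S_i^\pm\rangle-\frac\rho2\|U_i(x)\|^2 .$$

By (2), we need functions $\ell_i$ for which $x_i^\pm$ uniquely maximizes $\pi_i^\pm-\ell_i$. Direct calculation gives

$$\pi_i^\pm(x_i^\pm)-\pi_i^\mp(x_i^\pm)=\rho\tilde\psi_i>0,\tag{14}$$

$$\frac2\rho\pi_i^\pm(x_i^\pm)=\sum_{e:\ i\text{ late}}\big(\tau_e-\langle P_e,Q_e\rangle-\delta^2\varepsilon^2\big)+\sum_{e:\ i\text{ early}}\big(3\langle P_e,Q_e\rangle-\tau_e+3\delta^2\varepsilon^2\big).$$

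Thus $\omega_i=\pi_i^\pm(x_i^\pm)-\frac{\mu_i}2\|x_i^\pm\|^2$ does not depend on the sign. The sum $\sum_i\omega_i=\frac\rho2\tilde\psi_0+O(\varepsilon^2)$ does not depend on $\tau$. Fix $\varepsilon$ so that this sum is positive. The incidence matrix of a connected graph maps onto the vectors of sum zero, so $\tau$ can be chosen to make all $\omega_i$ equal. They are then all positive.

*Step 2: smooth objectives.* For each $i$ consider

$$A_0(x)=\frac{\mu_i}2\|x\|^2,\qquad A_\pm(x)=\pi_i^\pm(x)-\frac{\omega_i}2+\nu\|x-x_i^\pm\|^2 ,$$

with $\nu\in(0,\mu_i/2)$ small. By (14) and $\omega_i>0$, the strictly largest of these three functions is $A_0$ at $0$ and $A_\pm$ at $x_i^\pm$. Also $A_0-A_\pm\to\infty$ at infinity.

Take their regularized maximum [5],

$$\ell_i(x)=\mathbb E\max\{A_0(x)+\zeta_0,\ A_+(x)+\zeta_+,\ A_-(x)+\zeta_-\},$$

where the $\zeta$'s are independent and have a smooth even density supported in a sufficiently short interval. This function is $C^\infty$, and it dominates $A_0$ and $A_\pm$ by Jensen's inequality. It equals $A_\pm$ near $x_i^\pm$. It equals $A_0$ near $0$ and outside a compact set.

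Hence $F_i=\ell_i$ satisfies Assumption 1, and

$$\pi_i^\pm(x)-\ell_i(x)\le\frac{\omega_i}2-\nu\|x-x_i^\pm\|^2,$$

with equality at $x_i^\pm$. The prescribed orbit is therefore a run with unique subproblem solutions.

*Step 3: convex objectives.* Let $o_i$ be the center of the circle through $0,x_i^+,x_i^-$, and put

$$\phi_i(x)=\sqrt{1+\|x-o_i\|^2}-\sqrt{1+\|o_i\|^2}.$$

This function is smooth and $1$-Lipschitz, has positive definite Hessian, and vanishes at the three points. Since $\ell_i=A_0$ outside a compact set, $F_i=\ell_i+M\phi_i$ is strongly convex for large $M$.

For each $i$, append one coordinate to the constraint on one edge at $i$. On the side of block $i$ this coordinate is $\delta'\phi_i(x_i)$ if $i$ is early, and $-\delta'\phi_i(x_i)$ if $i$ is late. On the other side it is zero. Early sides are now convex and late sides concave. For small $\delta'>0$ the bounds $c_{ie}$ still hold.

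Give $y^*$ and $y^0$ the value $-M/\delta'$ in each new coordinate. Then $L_0(x,y^*)=\sum_i\ell_i(x_i)$ as before. Each subproblem acquires only the term $\frac\rho2\delta'^2\phi_i^2$, which is nonnegative and vanishes on the orbit. The new multipliers stay constant, so the orbit and the uniqueness of the updates are preserved. □

### 2.4 Analysis on Convergence Rate

**Theorem 3 (Rates).** *Let Assumption 1 hold and let $0<\rho<\rho^*$.*

1. *Every run satisfies $\min_{1\le k\le K}\|x^k-x^*\|^2=o(1/K)$.*
2. *If every $\operatorname{dom}F_i$ is finite, then $x^k=x^*$ for all large $k$.*
3. *Suppose that the $F_i$ and $f_{ie}$ have Lipschitz derivatives near $x^*$, and that the Jacobian $Dr(x^*)$ has full row rank. Then $(x^k,y^k)\to(x^*,y^*)$ R-linearly from every starting point.*

**Proof:** Parts 1 and 2 follow from $\sum_k\|x^k-x^*\|^2<\infty$.

In part 3, $\nabla\ell_i(x_i^*)=0$. For large $k$, stationarity in (2) reads

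$$\nabla\ell_i(x_i^k)+\rho\,DU_i(x_i^k)^T(U_i^k-S_i^k)=0 .$$

The components of $U_i^k-S_i^k$ are $u_e^k-v_e^{k-1}+\lambda_e^{k-1}$ at early ends and $v_e^k-u_e^k-\lambda_e^{k-1}$ at late ends. Hence $\|Dr(x^k)^T\lambda^{k-1}\|^2=O(G_{k-1}+G_k)$. The rank condition gives $R_k^2=O(G_k+G_{k+1})$.

Put $\Sigma_k=\sum_{l\ge k}G_l$. Applying (5) to the run started at time $k$ gives, for some $C'$ and all large $k$,

$$\Sigma_{k+2}\le\Sigma_{k+1}\le CR_k^2\le C'(\Sigma_k-\Sigma_{k+2}).$$

So $\Sigma_{k+2}\le\frac{C'}{1+C'}\Sigma_k$, and both $G_k$ and $R_k$ decay geometrically. □

### 2.5 Relationship to Classic Splitting Schemes

In this subsection all $c_{ie}=1$, as for the consensus constraints $x_i=x_j$. For two blocks, general constants are covered by replacing $\mu_i$ with $\mu_i/c_{ie}^2$.

**Corollary 1 (Bounds for all orders).** *Let $A$ be the adjacency matrix of the graph, and let $\Lambda$ and $a>0$ be the Perron eigenvalue and eigenvector of $\operatorname{diag}(\mu)^{-1}A$. For every update order,*

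$$\frac1\Lambda\le\rho^*\le\frac{\sum_i\mu_i}{2|E|}.$$

*The lower bound is attained when the blocks are updated in order of nondecreasing $a_i$.*

**Proof:** The lower bound is the choice $\kappa=0$. The upper bound follows from Lemma 3(1), applied to the configuration whose entries all equal one. For the stated order, take the Perron vector and $z_e=a_ia_j$. Every summand of $\psi_i$ is nonnegative for $i\ge1$, and $\psi_0=0$ at $\rho=1/\Lambda$. Lemma 3(1) applies again. □

**Corollary 2 (Two blocks and stars).**

1. *For two blocks, with block 1 updated first,*
$$\rho^*=\begin{cases}(\mu_1+\mu_2)/2,&\mu_1\le\mu_2,\\ \sqrt{\mu_1\mu_2},&\mu_1\ge\mu_2.\end{cases}$$
2. *For a star with $d$ leaves and all $\mu_i=\mu$, the threshold is $\mu(d+1)/(2d)$ if the center is updated first. It is $\mu/\sqrt d$ if the center is updated last.*

**Proof:** The second value in each part follows from Corollary 1. The Perron vectors are $(\mu_1^{-1/2},\mu_2^{-1/2})$ and $(1,\dots,1,\sqrt d)$.

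The first value in each part is the upper bound of Corollary 1. To attain it, give the first block weight $0$ and all other blocks weight $\kappa\in[0,1]$. An edge $(1,j)$ then contributes to $W_\kappa(a)$ the amount

$$2\kappa a_j^2+2(1-\kappa)a_1a_j\le(1-\kappa)a_1^2+(1+\kappa)a_j^2 .$$

Take $\kappa=(\mu_2-\mu_1)/(\mu_1+\mu_2)$ in part 1 and $\kappa=(d-1)/(d+1)$ in part 2. □

## 3 Applications

### 3.1 Chains of Equality Constraints

Here the blocks are labeled by their positions on the chain. For $m\in\{0,1,2\}$, let $\Lambda_m$ be the maximum of $2\sum_la_la_{l+1}/\sum_la_l^2$ when $m$ of the two end entries are required to equal their neighbors. In particular, $\Lambda_0=2\cos\frac\pi{N+1}$.

**Corollary 3.** *Consider a chain of $N\ge4$ blocks with $\mu_i=\mu$ and $c_{ie}=1$. If exactly $m$ end blocks are updated after their neighbors, then $\rho^*=\mu/\Lambda_m$, regardless of the rest of the order. Moreover, $\Lambda_0>\Lambda_1>\Lambda_2$.*

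**Proof:** Tie each of these $m$ end entries to its neighbor. The Perron–Frobenius theorem, applied after merging the tied pairs, gives a positive maximizer $a$ that is unique up to scale. Write $\Lambda=\Lambda_m$. The constant vector shows that $\Lambda>1$, and $\Lambda\le\Lambda_0<2$.

At untied positions, stationarity gives $a_{l-1}+a_{l+1}=\Lambda a_l$, with $a_0=a_{N+1}=0$. At a tied pair, say $a_1=a_2$, it gives $a_3=(2\Lambda-2)a_2$.

Put $\kappa_l=\Lambda-1$ at the tied end blocks and $\kappa_l=0$ elsewhere. These equations make $a$ a positive eigenvector of the nonnegative matrix of $W_\kappa$, with eigenvalue $\Lambda$. Hence $\rho^*\ge\mu/\Lambda$.

Conversely, take $z_e=a_ia_j$ and $\rho=\mu/\Lambda$, so that $\psi_0=0$. At an untied interior position, $\psi_l\ge(2-\Lambda)a_l^2$. At an untied end block, which is early, $\psi_l>0$. At a tied pair, $\psi_1=0$ and $\psi_2\ge a_2(5a_2-a_3)>0$. Lemma 3(1) gives $\rho^*\le\mu/\Lambda$.

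Finally, at an untied end we have $a_2=\Lambda a_1\ne a_1$. Adding a tie therefore strictly lowers the maximum. □

The order of [18] has $m=0$ and thus the smallest threshold, while updating both ends last gives the largest. On long chains with equal constants the difference is small, since all three thresholds tend to $\mu/2$.

### 3.2 Optimization Problems with Orthogonality Constraints

Let each $F_i$ have its domain in $\mathrm{St}=\{X:X^TX=I\}$, and impose $X_i=X_j$ on the edges. Let $B=\sum_iB_i$ have full column rank, smallest singular value $\sigma$, and polar decomposition $B=X^*\Sigma$.

**Corollary 4.** *Suppose that $F_i(X^*)<\infty$ and $F_i(X)\ge F_i(X^*)-\langle B_i,X-X^*\rangle$ for all $i$ and $X$. If $0<\rho<\sigma/(2|E|)$, then $X_i^k\to X^*$ for every update order and every starting point. If $F_i=-\langle B_i,\cdot\rangle$ on $\mathrm{St}$ and $\rho>\sigma/(2|E|)$, then neADMM has a nonoptimal fixed point.*

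**Proof:** Let $d_i$ be the degree of $i$. The matrices $B_i-d_iB/(2|E|)$ sum to zero, so some $y^*$ makes them the coefficients of the $X_i$ in $\langle y^*,r\rangle$. On $\mathrm{St}$,

$$\langle B,X^*-X\rangle=\tfrac12\operatorname{tr}\big(\Sigma(X-X^*)^T(X-X^*)\big)\ge\tfrac\sigma2\|X-X^*\|^2 .$$

Assumption 1 therefore holds with $\mu_i=d_i\sigma/(2|E|)$ and $c_{ie}=1$. Since $W_0(a)\le\sum_id_ia_i^2$, we have $\rho^*\ge\sigma/(2|E|)$, and Theorem 1 applies.

For the last claim, choose a unit vector $w$ with $\Sigma w=\sigma w$, and let $X'=X^*(I-2ww^T)$. Start all blocks at $X'$ with multiplier $y^*$. Each update maximizes the inner product with

$$\frac B{2|E|}+\rho X'=X'\Big(\frac{\Sigma-2\sigma ww^T}{2|E|}+\rho I\Big).$$

The matrix in parentheses is positive definite, so the unique maximizer is $X'$. □

The linear case is decentralized averaging on $\mathrm{St}$, where each update is one polar decomposition. Corollary 4 gives the exact threshold of every such instance.

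### 3.3 1-Bit Compressive Sensing

Consider the linear-loss model of Zhang, Yi and Jin [22], posed on the unit sphere and distributed over $N$ agents:

$$F_i(x)=\frac\omega N\|x\|_1-\langle b_i,x\rangle,\qquad\|x\|_2=1 .$$

Here $b_i$ sums the signed measurement vectors held by agent $i$. This loss differs from the one-sided quadratic loss in [18].

Let $w$ be the soft thresholding of $b=\sum_ib_i$ at level $\omega$, and suppose that $w\ne0$. Then $\omega\|x\|_1\ge\langle b-w,x\rangle$, with equality at $x^*=w/\|w\|$. Corollary 4 applies with $B_i=b_i-(b-w)/N$. For $0<\rho<\|w\|/(2|E|)$, all agents converge to the global minimizer from every starting point.

## 4 Examples

**Example 1 (Large or increasing penalties).** Let

$$F_1(x)=\tfrac12(x+1)^2,\quad F_2(z)=\tfrac12(z+1)^2,\qquad (x,\ x^2-1)=(z,\ 1-z^2).$$

This problem belongs to the class of [18], and $(-1,-1)$ with $y^*=0$ is a saddle point. Start at $x=z=1$ with $y=(0,-1)$. Up to a constant, each subproblem is to minimize

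$$\tfrac12(\xi-1)^2\big(\rho-1+\rho(\xi+1)^2\big).$$

For any sequence of penalties greater than one, the iterates never move. The multipliers are bounded, and the objective stays at $4$ although $p^*=0$. This contradicts Theorems 1 and 3 of [18].

**Example 2 (Quadratic growth cannot be omitted).** Let $F_1=F_2=x^4$ on $\{0\}\cup\{2^{-l}:l\ge0\}$, with the constraint $x_1=x_2$. The origin is the unique minimizer of $L_0(\cdot,0)$. Suppose that the penalties are bounded below by $\underline\rho>0$. Then $x_1=x_2=2^{-l}$, $y=0$ is a fixed point whenever $2^{-2l}<\underline\rho/8$, because every other point of the domain is at distance at least $2^{-l-1}$. No constant or increasing penalty gives convergence to the minimizer from all starting points.

**Example 3 (The order decides convergence).** Impose $x=z$ in $\mathbb R^2$, with

$$F_1(x)=\tfrac{25}2\|x\|^2\text{ on }\{0,(\pm1,1)\},\qquad F_2(z)=\tfrac12\|z\|^2\text{ on }\{0,(\pm5,1)\}.$$

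The threshold is $5$ if $x$ is updated first and $13$ if $z$ is updated first. Take $\rho=10$, $z^0=(5,1)$ and $y^0=(-30,40)$, and update $x$ first.

| Subproblem | Value at $0$ | Value at the right point | Value at the left point |
|---|---|---|---|
| $F_1(x)+5\Vert x-(8,-3)\Vert^2$ | 365 | **350** | 510 |
| $F_2(z)+5\Vert z-(-2,5)\Vert^2$ | 145 | 338 | **138** |

Thus $x^1=(1,1)$, $z^1=(-5,1)$ and $y^1=(30,40)$. The state $(z^1,y^1)$ is the mirror image of $(z^0,y^0)$, so the run has period two. If $z$ is updated first with the same penalty, Theorem 3 shows that every run reaches the minimizer in finitely many steps and stays there.

## 5 Conclusions

Under quadratic growth of the Lagrangian and at most linear growth of the constraint maps, a saddle point makes exact neADMM converge to the global minimizer whenever the penalty is below the threshold (4). The threshold is sharp in the worst case for every connected graph of pairwise constraints and every update order, and orbits of period two account for it completely. The endpoint $\rho=\rho^*$, inexact subproblems, and constraints that couple three or more blocks are not treated here.
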